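# Mīmāṃsā deontic logic: undecidable rules and a two-state threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that unifiability of formulae and admissibility of rules are undecidable in basic Mīmāṃsā deontic logic. Both remain undecidable for the logic of finite frames whose clusters have at most two states, whereas unifiability is decidable for the logic of finite frames whose clusters have one state. Two is also the least cluster size compatible with the Vedic prescriptions on the Śyena sacrifice.

## 1 Introduction

We locate a limit to the decidability of basic Mīmāṃsā deontic logic ($\mathsf{bMDL}$). Ciabattoni, Freschi, Genco and Lellmann [4] obtained this logic by formalising Mīmāṃsā metarules as axioms for a dyadic obligation operator over $\mathsf{S4}$. They proved it decidable, and showed that the seemingly conflicting prescriptions on the Śyena sacrifice are consistent in it.

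For $\mathsf{S4}$ more is known: one can also decide whether a *rule* is admissible, i.e., whether adding it leaves the theorems unchanged [10]. We prove that this fails for $\mathsf{bMDL}$. It is undecidable even whether a formula is *unifiable*, i.e., has a provable substitution instance.

The failure can be located exactly. Let $\mathsf{bMDL}_k$ be the logic of the finite frames of [4] in which at most $k$ states are mutually accessible.

- Unifiability and admissibility are undecidable in every logic between $\mathsf{bMDL}$ and $\mathsf{bMDL}_2$. This persists if accessibility is linear and obligations aggregate (Theorem 1).
- Unifiability is decidable in $\mathsf{bMDL}_1$ (Theorem 2).

It follows that $\mathsf{bMDL}_k$ is consistent with the Śyena example exactly when its unification problem is undecidable.

*Related work.* Chagrov [3] constructed a decidable modal logic with undecidable admissibility. Wolter and Zakharyaschev [11] proved unification undecidable for $\mathsf K$ and $\mathsf{K4}$ with the universal modality, and Pawlowski [9] proves this for $\mathsf K$ itself by a reduction from a word problem. These results concern normal modalities, and in [11] the universal modality ranges over an entire computation. The deontic operator of $\mathsf{bMDL}$ is not normal, and Theorem 2 shows that it does not cause undecidable unification over partial orders. For the transitive unimodal logics classified by Jeřábek [8], cluster size affects only the complexity of unification, and all finite bounds give the same complexity.

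We borrow from [11] the device of a substitution which selects the first defect of a model. The use of loop contractibility comes from undecidability proofs for distributed tasks [5,7]. The study of unifiers by adding roots to models goes back to Rybakov and Ghilardi [10,6], and the ordering of depths in Lemma 6 is related to the linear constant restrictions of [1].

## 2 From axioms to rules

The logic $\mathsf{bMDL}$ extends $\mathsf{S4}$ with the schemata

1. $\Box(\varphi\to\psi)\land\mathcal O(\varphi/\theta)\to\mathcal O(\psi/\theta)$,
2. $\Box(\psi\to\neg\varphi)\to\neg(\mathcal O(\varphi/\theta)\land\mathcal O(\psi/\theta))$,
3. $\Box(\psi\leftrightarrow\theta)\land\mathcal O(\varphi/\psi)\to\mathcal O(\varphi/\theta)$.

We restate its semantics in an equivalent form.

**Definition 1.** A *neighbourhood system* on a set $Z$ is a set $\eta$ of pairs of subsets of $Z$ such that:

- (N1) if $(X,Y)\in\eta$ and $X\subseteq X'\subseteq Z$, then $(X',Y)\in\eta$;
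- (N2) if $(X,Y),(X',Y)\in\eta$, then $X\cap X'\neq\emptyset$.

An *m-frame* $(W,R,\eta)$ consists of a preorder and, for each state $w$, a neighbourhood system $\eta(w)$ on $R[w]=\{v\mid wRv\}$. An *m-model* adds a valuation. The box is interpreted by $R$, and
$$w\Vdash\mathcal O(\varphi/\psi)\quad\text{iff}\quad([\![\varphi]\!]\cap R[w],\,[\![\psi]\!]\cap R[w])\in\eta(w).$$

From [4] we use that $\mathsf{bMDL}$ is decidable, and that its theorems are exactly the formulae valid in all finite m-frames.

We say that $w$ *sees* the states of $R[w]$, and picture them above $w$. Truth at $w$ depends only on $R[w]$, so it is unaffected by adding states below. A *cluster* is a maximal set of states which see each other. We write ${\uparrow}G$ for the closure of a set $G$ of pairs under (N1).

**Definition 2.** A *logic* is a set of formulae containing $\mathsf{bMDL}$ and closed under substitution, modus ponens and necessitation. For $k\ge1$, the logic $\mathsf{bMDL}_k$ consists of the formulae valid in all finite m-frames whose clusters have at most $k$ states.

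A substitution $\sigma$ is a *unifier* of $\pi$ in a logic $L$ if $\sigma\pi\in L$. A rule $\varphi_1,\dots,\varphi_r/\psi$ is *admissible* in $L$ if every common unifier of the premisses unifies $\psi$.

For consistent $L$, the rule $\pi/\bot$ is admissible iff $\pi$ is not unifiable.

A formula without variables is *ground*. Every unifiable formula has a ground unifier. The *$d$-theory* of a state is the set of ground formulae of modal depth at most $d$ which hold there. Up to equivalence there are finitely many ground formulae of depth at most $d$, and Boolean normal forms list them effectively.

## 3 Undecidability with clusters of two states

Call an m-frame *thin* if:

- it is finite, and of any two states one sees the other;
- its top cluster has one state, and all its clusters have at most two;
- $(X,Y),(X',Y)\in\eta(w)$ implies $(X\cap X',Y)\in\eta(w)$.

Thin frames validate $\mathsf{bMDL}_2$, the axioms of $\mathsf{S4.3}$ and $\mathsf{S4.1}$, and the aggregation principle $\mathcal O(\varphi/\theta)\land\mathcal O(\psi/\theta)\to\mathcal O(\varphi\land\psi/\theta)$.

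### 3.1 From loops to formulae

Two *positions* $g,h\in\{0,\dots,n\}^2$ are *adjacent* if $|g_i-h_i|\le1$ for $i=1,2$. This includes $g=h$.

**Definition 3.** A *board* is a finite set $V$ with a reflexive symmetric relation $\sim$ and subsets $V_1^-,V_1^+,V_2^-,V_2^+$. A *filling* is a map $f:\{0,\dots,n\}^2\to V$, for some $n\ge1$, such that:

- $f(g)\sim f(h)$ whenever $g$ and $h$ are adjacent;
- $f(g)\in V_i^-$ if $g_i=0$, and $f(g)\in V_i^+$ if $g_i=n$.

**Lemma 1.** *It is undecidable whether a board has a filling.*

*Proof.* By the Novikov–Boone theorem [2], some finite group presentation has an undecidable word problem. Given a word, attach one end of a cylinder to the presentation complex along the corresponding loop, and triangulate. We obtain a finite simplicial complex $X$ in which the free end of the cylinder is a simple cycle $C$ with at least four edges. The word is trivial iff $C$ is null-homotopic.

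Divide $C$ into four consecutive arcs $A_1^-,A_2^-,A_1^+,A_2^+$, each with at least one edge. Let $V$ be the set of non-empty simplices of $X$, let $\sim$ be comparability under inclusion, and let $V_i^\pm$ consist of the simplices of $A_i^\pm$. The cliques of $(V,\sim)$ are the simplices of the barycentric subdivision $X'$.

A filling is a simplicial map from a triangulated square to $X'$. It sends the sides into the four arcs, and the corners to their common endpoints. Since arcs are contractible, its boundary loop is homotopic to $C$. Hence $C$ is null-homotopic.

Conversely, a null-homotopy gives a continuous $F:[0,1]^2\to|X'|$ sending the sides into the arcs. For large $n$, Lebesgue's lemma gives for each position $g$ a vertex $f(g)$ of $X'$ whose open star contains the image of $\{z\mid\|z-g/n\|_\infty\le1/n\}$. For adjacent $g,h$ these stars meet, so $f(g)\sim f(h)$. Moreover $f(g)$ is a vertex of the smallest simplex containing $F(g/n)$, which gives the boundary conditions. ∎

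Fix a board. Let $\mathcal Y$ consist of variables $x_a$ for $a\in V$, and *colour* variables $c_{i,r}$ for $i\in\{1,2\}$ and $r\in\mathbb Z_3$. We use two further variables $p,q$, and the abbreviations
$$\gamma:=\neg\mathcal O(\top/\top),\qquad \mathsf P\varphi:=\neg\mathcal O(\neg\varphi/\top),\qquad \mathsf H_y\varphi:=\mathcal O(\varphi/y\land\neg\gamma)\quad(y\in\mathcal Y),$$
$$\alpha_1:=\mathcal O(\top/\gamma)\land\neg\mathcal O(\gamma/\gamma),\qquad\alpha_2:=\mathcal O(\top/\gamma)\land\neg\mathcal O(\neg\gamma/\gamma).$$
By (N1), both $\mathsf P$ and $\mathsf H_y$ are monotone.

Let $\mathit{Base}$ be the conjunction, over all $i$ and $r$, of:

- (B1) exactly one $x_a$ holds, and at most one of $c_{i,0},c_{i,1},c_{i,2}$ holds;
- (B2) $\alpha_i\to\bigvee_{a\in V_i^-}x_a$ and $\neg(c_{i,0}\lor c_{i,1}\lor c_{i,2})\to\bigvee_{a\in V_i^+}x_a$;
- (B3) $c_{i,r}\to\alpha_i\lor\mathsf Pc_{i,r-1}$.

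Let $\mathit{Law}(p,q)$ be the conjunction, over all $y\in\mathcal Y$, of:

- (L1) $\mathsf H_y\top\land p\to\mathsf H_y(\Diamond p\land\mathsf Pp)$;
- (L2) $\mathsf H_y(p\lor q)\to\mathsf H_yp\lor\mathsf H_yq$;
- (L3) $\mathsf H_yp\to\mathsf Pp$.

Finally, put
$$\mathit{Clash}:=\bigvee_{y\in\mathcal Y}\ \bigvee_{a\not\sim b}(x_a\land\mathsf H_yx_b),\qquad\pi:=\mathit{Base}\land(\mathit{Clash}\to\Diamond\neg\mathit{Law}(p,q)).$$

Intuitively, $\mathsf P$ ranges over the neighbours of a position, $\alpha_i$ marks a side of the square, and the colours count the distance from that side modulo 3. The operator $\mathsf H_y$ inspects one neighbour, which lies in the same cluster. A unifier must either avoid clashes or use $p,q$ to show that $\mathsf H_y$ does not behave in this way.

### 3.2 From fillings to unifiers

**Lemma 2.** *If the board has a filling, then $\pi$ is unifiable in $\mathsf{bMDL}$.*

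*Proof.* Let $f:\{0,\dots,n\}^2\to V$ be a filling. Define ground formulae
$$\varepsilon_{i,0}:=\alpha_i,\qquad\varepsilon_{i,k}:=\mathsf P\varepsilon_{i,k-1}\land\bigwedge_{l<k}\neg\varepsilon_{i,l}\quad(0<k<n),\qquad\varepsilon_{i,n}:=\bigwedge_{l<n}\neg\varepsilon_{i,l},$$
and put $\zeta_g:=\varepsilon_{1,g_1}\land\varepsilon_{2,g_2}$. Every state satisfies exactly one $\zeta_g$. A state satisfying $\mathsf P\varepsilon_{i,k}$ satisfies some $\varepsilon_{i,l}$ with $l\le k+1$. Therefore:
$$\text{if some state satisfies }\zeta_g\land\mathsf P\zeta_h,\text{ then }g_i\le h_i+1\text{ for }i=1,2.\tag{1}$$
Set
$$\sigma x_a:=\bigvee_{f(g)=a}\zeta_g,\qquad\sigma c_{i,r}:=\bigvee_{k<n,\ k\equiv r\ (\mathrm{mod}\ 3)}\varepsilon_{i,k}.$$
Then (B1) is immediate, (B2) follows from the boundary conditions, and (B3) follows from monotonicity. In the rest of the proof the variables of $\mathcal Y$ stand for their images under $\sigma$.

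Put $\kappa:=\Diamond\mathit{Clash}$. Let $\Xi$ be a finite set of representatives of the formulae $\kappa\land\beta$, where $\beta$ is a Boolean combination of the $\zeta_g$ and the $\mathsf P(\kappa\land\zeta_g)$. List all pairs from $\Xi$ as $(\xi_j,\xi'_j)$, and define
$$\delta_j:=\Diamond(\kappa\land\neg\mathit{Law}(\xi_j,\xi_j')),\qquad\sigma p:=\bigvee_j\Big(\xi_j\land\delta_j\land\bigwedge_{l<j}\neg\delta_l\Big).$$
Define $\sigma q$ in the same way, with $\xi_j'$ as the first conjunct.

Suppose that $w\Vdash\mathit{Clash}$ in a finite m-model. Choose $v\in R[w]$ which satisfies $\mathit{Clash}$ and is seen by every $\mathit{Clash}$-state in $R[v]$. Within $R[v]$, the formula $\kappa$ defines the cluster of $v$.

We claim that some $\delta_j$ holds at $v$. Otherwise $\mathit{Law}(\xi,\xi')$ holds at $v$ for all $\xi,\xi'\in\Xi$. Choose $g,b,y$ with $v\Vdash\zeta_g\land\mathsf H_yx_b$ and $f(g)\not\sim b$, and put $\xi:=\kappa\land\zeta_g$.

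The formulae $\Diamond\xi$ and $\kappa$ agree on $R[v]$, so (L1) gives $v\Vdash\mathsf H_y(\kappa\land\mathsf P\xi)$. Repeated use of (L2) gives a position $h$ with
$$v\Vdash\mathsf H_y(\kappa\land\mathsf P\xi\land\zeta_h).$$
By (L3), $v\Vdash\zeta_g\land\mathsf P\zeta_h$. By (N2), some state satisfies both $x_b$ and $\mathsf P\xi\land\zeta_h$. Hence $f(h)=b$, and that state satisfies $\zeta_h\land\mathsf P\zeta_g$. By (1) the positions $g,h$ are adjacent, contradicting $f(g)\not\sim b$.

Let $j$ be least with $v\Vdash\delta_j$. Each $\delta_l$ has a constant value on the cluster of $v$, and the members of $\Xi$ are false in the rest of $R[v]$. Thus $\sigma p,\sigma q$ agree with $\xi_j,\xi_j'$ on $R[v]$. So $v$, and hence $w$, satisfies $\Diamond\neg\mathit{Law}(\sigma p,\sigma q)$. This shows that $\sigma\pi$ is valid in all finite m-frames. ∎

### 3.3 From unifiers to fillings

For the converse we test each pair of adjacent positions in a cluster of its own. The unifier must not be able to tell which neighbour is being tested. We hide this information in an obligation whose condition is the deepest of the sets which the unifier has to define.

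**Lemma 3.** *If some instance $\sigma\pi$ is valid in all thin frames, then the board has a filling.*

*Proof.* We may assume that $\sigma$ is ground. Let $m\ge1$ bound the depths of the formulae $\sigma y$, for $y\in\mathcal Y$.

*Step 1: saturation.* Call a thin frame *lawful* if $\gamma$ holds exactly at its top state $o$, and $\sigma\mathit{Law}$ holds everywhere. The one-state frame with $\eta(o)=\emptyset$ is lawful. Choose a lawful frame $M$ realising as many $m$-theories as possible. A lawful frame $M'$ obtained by adding states below $M$ realises no new $m$-theory. Hence:
$$\text{ground formulae of depth}\le m\text{ which agree on }M\text{ agree on }M'.\tag{2}$$

The *rank* of $y\in\mathcal Y$ is the least depth of a ground formula which agrees with $\sigma y\land\neg\gamma$ on $M$. Let $d\le m$ be the largest rank, attained at $y_0$. Let $Y_0$ be the truth set of $\sigma y_0\land\neg\gamma$ in $M$. Then $o\notin Y_0$, and no ground formula of depth less than $d$ defines $Y_0$ in $M$.

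*Step 2: the extension.* Put $n:=d+1$. Below $M$ add layers $0,\dots,d+1$, in descending order. Each layer is a chain of two-state clusters, one for each pair of distinct adjacent positions in $\{0,\dots,n\}^2$. The two states of the cluster carry these two positions.

Let $w$ be a new state with position $g$, and let $w'$ be the other state of its cluster. Let $S_w$ consist of $w'$ and all states of the preceding layer, if there is one, whose positions are adjacent to $g$. Let $\eta(w)$ be the closure under (N1) of the following pairs:

- $(S_w,R[w])$;
- $(\{w'\},Y)$, for every $Y\subseteq R[w]$ with $Y\cap M=Y_0$;
- $(T_w,\{o\})$, provided that a coordinate of $g$ is zero. Here $T_w$ is $R[w]\setminus\{o\}$ if only $g_1$ is zero, $\{o\}$ if only $g_2$ is zero, and $R[w]$ if both are.

The second components are distinct and the first are non-empty, so the resulting frame $M'$ is thin. At $w$, the formula $\gamma$ fails, $\alpha_i$ holds iff $g_i=0$, and $\mathsf P\varphi$ holds iff $\varphi$ holds somewhere in $S_w$.

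The condition of $\mathsf H_y$ is false at $o$. So at $w$ either every $\mathsf H_y\varphi$ is false, or $\mathsf H_y\varphi$ says for every $\varphi$ that $w'\Vdash\varphi$. Since $w'Rw$, $w\in S_{w'}$ and $w'\in S_w$, the laws (L1)–(L3) hold in both cases. Thus $M'$ is lawful and (2) applies. Under $\sigma$, the second case holds for $y_0$.

*Step 3: the tested neighbour is invisible.* For $e\le d$ write $g|e:=(\min(g_1,e),\min(g_2,e))$. We show by induction on $e$ that, in layers numbered at least $e$, the $e$-theory of a state $w$ with position $g$ depends only on $g|e$.

This is trivial for $e=0$. Let $e\geq1$, and let $\varphi,\psi$ be ground of depth less than $e$. By (2), $w\Vdash\Box\varphi$ iff $\varphi$ holds throughout $M$. For $\mathcal O(\varphi/\psi)$ there are three cases.

- If $\psi$ agrees on $M$ with neither $\top$ nor $\gamma$, then $\mathcal O(\varphi/\psi)$ fails at $w$, because $\psi$ does not define $Y_0$ either.
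- If $\psi$ agrees with $\gamma$, then by (2) the formula holds iff $T_w$ is defined and $\varphi$ holds on $T_w\cap M$. This depends only on which coordinates of $g$ are zero.
- If $\psi$ agrees with $\top$, then by (2) the formula holds iff $\varphi$ holds on $S_w$. The states of $S_w$ lie in layers numbered at least $e-1$, and their positions are exactly the $h$ adjacent to $g$. The set of the corresponding $h|(e-1)$ is determined by $g|e$, so the induction hypothesis applies.

*Step 4: the filling.* By (2), on the new states each $\sigma y$ agrees with a ground formula of depth at most $d$. Hence in layers $d$ and $d+1$ its value depends only on $g|d$. Let $f(g)$ be the unique $a$ such that $\sigma x_a$ holds there at position $g$.

Since $M'$ is lawful and validates $\sigma\pi$, the formula $\sigma\mathit{Clash}$ is false everywhere. Its disjuncts for $y_0$ give $f(g)\sim f(h)$ for adjacent $g,h$. By (B2), $g_i=0$ implies $f(g)\in V_i^-$.

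For the remaining boundary condition it suffices, by (B2), to show that no $\sigma c_{i,r}$ holds at a position with $g_i=n$. Take $i=1$, the other case being symmetric. Suppose that $(n,j)$ has colour $r$. By (B3) in layer $d+1$, an adjacent position has colour $r-1$. Its first coordinate is $d$ or $d+1$, and these give the same colours. Thus some $(n,j')$ with $|j-j'|\le1$ has colour $r-1$.

Iterating, we obtain an infinite walk on $\{0,\dots,n\}$. Any three consecutive colours are distinct, so by (B1) the walk never stands still and never turns back. This is impossible. ∎

**Theorem 1.** *Let $L$ be a logic valid in all thin frames, for example $\mathsf{bMDL}$ or $\mathsf{bMDL}_k$ with $k\ge2$. Then unifiability in $L$ is undecidable, already for formulae of modal depth 3. Admissibility in $L$ is undecidable as well.*

*Proof.* By Lemmas 2 and 3, the board has a filling iff $\pi$ is unifiable in $L$, iff $\pi/\bot$ is not admissible. Now apply Lemma 1. ∎

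## 4 Decidability with clusters of one state

We now show that the cluster size in Theorem 1 cannot be lowered for unifiability. In this section all frames are finite and partially ordered. We fix an arbitrary formula $\pi$ with set of subformulae $\Phi$, and compress any unifier of $\pi$ to one of computably bounded depth.

### 4.1 Types and profiles

A *type* is a subset of $\Phi$ which respects the Boolean connectives. A labelling of states by types is *coherent at $w$* if the modal formulae of $\Phi$ obey their truth clauses at $w$, with truth read as membership in the label. A labelling which is coherent everywhere records the true formulae of $\Phi$ under the valuation read off from it.

For a set $s$ of types put $s^*:=s\sqcup\{*\}$. A *profile over $s$* is a neighbourhood system on $s^*$. A type $t$ *solves* a profile $\mu$ if coherence holds at $*$ when $*$ sees all of $s^*$, has the system $\mu$ and is labelled $t$, while each member of $s$ is labelled by itself.

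The *image* of a system $\eta$ under a map $h$ is $\{(X,Y)\mid(h^{-1}X,h^{-1}Y)\in\eta\}$. The definitions immediately give the following.

> (†) Let $w$ have label $t$. Let $h:R[w]\to s^*$ be a surjection which sends only states labelled $t$ to $*$, and sends every remaining state to its label. Then the labelling is coherent at $w$ iff $t$ solves the image of $\eta(w)$ under $h$.

When $w$ alone is sent to $*$, we call this image the *profile of $w$*.

Let $M$ be a labelled frame whose set of labels is $s$. Extend the labelling to a surjection $\ell:M\sqcup\{*\}\to s^*$ by $\ell(*)=*$. For $a\subseteq M\sqcup\{*\}$ and a profile $\mu$ over $s$, put
$$\lfloor a\rfloor:=\{t\in s^*\mid\ell^{-1}(t)\subseteq a\},\qquad\lceil a\rceil:=\ell[a],\qquad\hat\mu:=\{(a,\ell^{-1}Y)\mid(\lfloor a\rfloor,Y)\in\mu\}.$$
Then $\hat\mu$ is a neighbourhood system with image $\mu$. So every profile is realised by adding a root $*$ below $M$.

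**Lemma 4.** *The logic $\mathsf{bMDL}_1$ is decidable.*

*Proof.* Consider the sets of types realised in models, together with $\emptyset$. They form the least family which contains $\emptyset$, is closed under unions, and contains $s\cup\{t\}$ whenever it contains $s$ and $t$ solves a profile over $s$. Indeed, these operations are realised by disjoint unions and by adding roots. Conversely, every model is a union of submodels $R[w]$, each obtained by adding a root to a smaller, possibly empty, model. This family is computable, and $\pi$ is valid iff all types occurring in it contain $\pi$. ∎

Now suppose that $\sigma$ is a ground unifier of $\pi$ in $\mathsf{bMDL}_1$, and let $m\ge1$ bound the depth of $\sigma\pi$. The *$\sigma$-type* of a state is $\{\varphi\in\Phi\mid\sigma\varphi\text{ holds there}\}$. Let $\mathcal S$ consist of $\emptyset$ and the sets of $\sigma$-types of frames. This family is closed under unions, and all types occurring in it contain $\pi$.

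A profile over $s\in\mathcal S$ is *escaping* if it is solved by some $t\notin s$ with $s\cup\{t\}\in\mathcal S$. Otherwise it is *binding*. Every profile over $\emptyset$ is escaping, as the one-state frames show.

### 4.2 Compressing a unifier

Fix a non-empty $s\in\mathcal S$. Among the frames whose set of $\sigma$-types is $s$, choose $M$ with as many $m$-theories as possible, and label it by $\sigma$-types. A root with a binding profile added below $M$ must have its $\sigma$-type in $s$. By the choice of $M$, its $m$-theory then already occurs in $M$.

We simulate the evaluation of $\sigma$ at such a root while its profile is only partly known. An *$e$-class* is a non-empty set consisting of all states of $M$ with a given $e$-theory. For an $e$-class $C_e$, let $\mathcal A_e$ be the algebra of subsets of $M\sqcup\{*\}$ whose atoms are $C_e\cup\{*\}$ and the other $e$-classes.

A set $Q$ of profiles has a *conflict at $C_e$* if there are $\mu,\nu\in Q$ and $a,b\in\mathcal A_e$, with $b=\ell^{-1}Y$ for some $Y$, such that
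$$(\lfloor a\rfloor,Y)\in\mu\quad\text{and}\quad(\lceil a\rceil,Y)\notin\nu.\tag{3}$$

A *run of length $d\le m$* consists of sets $Q_0\supseteq\dots\supseteq Q_{d-1}$ of binding profiles and of $e$-classes $C_e$ for $e\le d$, such that $Q_e$ has no conflict at $C_e$. The classes are determined as follows. We start with $C_0=M$. If $Q_e=\emptyset$, then $C_{e+1}$ is a fixed $(e+1)$-class inside $C_e$. Otherwise, for $\mu\in Q_e$ put
$$G_e:=\mathcal A_e^2\cap\bigcup_{\nu\in Q_e}\hat\nu,\qquad\eta_{e,\mu}:={\uparrow}(G_0\cup\dots\cup G_e)\cup\hat\mu.$$
Then $C_{e+1}$ is the class with the $(e+1)$-theory of a root added below $M$ with the system $\eta_{e,\mu}$.

**Lemma 5.** *The class $C_{e+1}$ is well defined, independent of $\mu$, and contained in $C_e$. In a run of length $m$, the common $\sigma$-type of the states in $C_m$ solves every member of $Q_{m-1}$.*

*Proof.* We use induction on $e$, so that $\mathcal A_0\subseteq\dots\subseteq\mathcal A_e$. Let $\mu\in Q_e$.

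First, $\eta_{e,\mu}$ satisfies (N2). Consider generating pairs $(a,b),(a',b)$ with $b=\ell^{-1}Y$. If both lie in $\hat\mu$ there is nothing to prove. Otherwise we may assume that $(a,b)\in G_j$ and $(a',b)\in\hat\nu$ for some $j\le e$ and $\nu\in Q_j$. As $Q_j$ has no conflict, $(\lceil a\rceil,Y)\in\nu$. Hence $\lceil a\rceil$ meets $\lfloor a'\rfloor$, and so $a$ meets $a'$.

Second, the image of $\eta_{e,\mu}$ is $\mu$. Indeed, suppose that $(a,\ell^{-1}Y)\in G_j$ and $a\subseteq\ell^{-1}X$. Absence of conflict gives $(\lceil a\rceil,Y)\in\mu$, whence $(X,Y)\in\mu$. So the root has a binding profile, and its $m$-theory occurs in $M$.

Third, for $j\le e$ we have
$$\eta_{e,\mu}\cap\mathcal A_j^2={\uparrow}(G_0\cup\dots\cup G_j)\cap\mathcal A_j^2.\tag{4}$$
For a pair in $\hat\mu$, or in ${\uparrow}G_l$ with $l>j$, belongs to some $\hat\nu$ with $\nu\in Q_j$. If it lies in $\mathcal A_j^2$, it therefore lies in $G_j$.

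Suppose that the root has the $j$-theory of $C_j$. Then the truth sets of ground formulae $\varphi$ of depth at most $j$ are determined and lie in $\mathcal A_j$, and the root satisfies $\Box\varphi$ iff $\varphi$ holds throughout $M$. So its $(j+1)$-theory is determined by the right-hand side of (4), which mentions neither $e$ nor $\mu$. Induction on $j\le e$ now gives independence and $C_{e+1}\subseteq C_e$.

Finally, for $\mu\in Q_{m-1}$ the root with system $\eta_{m-1,\mu}$ has profile $\mu$ and the $\sigma$-type of $C_m$. Apply (†). ∎

The number $m$ is not bounded in terms of $\pi$. However, the simulation needs information about the actual frame only when it meets a conflict, and each conflict eliminates a profile.

**Lemma 6.** *Let $N$ be the number of profiles over $s$. There are formulae $\tau_t$ in variables $u_t$, for $t\in s$, of depth at most $3^{|s|}(N+1)$, with the following property.*

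*Suppose that in a model the $u_t$ define disjoint sets with union $U$, and that every state outside $U$ sees a member of each of them. Then the $\tau_t$ define a labelling by $s$ which gives the $u_t$-states the label $t$, and which is coherent at every state outside $U$ whose profile is binding.*

*Proof.* For $X\subseteq X'\subseteq s$, let $\theta(X,X')\le m$ be the least $e$ such that some union of $e$-classes lies between $\ell^{-1}X$ and $\ell^{-1}X'$. List these numbers, together with $m$, as $0=\theta_0<\dots<\theta_r=m$. Then $r\le3^{|s|}$.

We describe a procedure carried out simultaneously at all states outside $U$. Each state stores a run, initially of length 0, and a set $Q$, initially of all binding profiles. Its *forecast* is $\ell[C_e]$, where $e$ is the current length of its run. A $u_t$-state has the constant forecast $\{t\}$. Forecasts only shrink. At length $m$ the forecast is a singleton, which gives the final label.

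There are phases $i=0,\dots,r-1$, each of $N+1$ rounds. At the start of phase $i$ all runs have length $\theta_i$. In a round, every state first extends its run, using its current $Q$, until the length is $\theta_{i+1}$ or a conflict occurs. Then each state $w$ stopped by a conflict (3) at a length $e<\theta_{i+1}$ performs the following test, for the first such conflict in a fixed order.

Put $X:=\lfloor a\rfloor\cap s$ and $X':=\lceil a\rceil\cap s$. The set $a\cap M$ shows that $\theta(X,X')\le e$, so $\theta(X,X')\le\theta_i$. All runs have length at least $\theta_i$. Hence *every current forecast is contained in $X'$ or disjoint from $X$*. Define
$$\tilde a:=\begin{cases}\{v\mid\text{the forecast of }v\text{ is contained in }X'\}&\text{if }*\in a,\\ \{v\mid\text{the forecast of }v\text{ meets }X\}&\text{if }*\notin a.\end{cases}$$
In both cases $\tilde a$ contains all states whose final label is in $X$, and only states whose final label is in $X'$. Moreover $w\in\tilde a$ iff $*\in a$, since $C_e\subseteq a$ in the first case and $C_e\cap a=\emptyset$ in the second.

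Let $h:R[w]\to s^*$ send $w$ to $*$ and the other states to their final labels. We have shown that
$$h^{-1}\lfloor a\rfloor\subseteq\tilde a\cap R[w]\subseteq h^{-1}\lceil a\rceil.$$
The same construction for $b$ gives $\tilde b\cap R[w]=h^{-1}Y$.

Now $w$ evaluates $\mathcal O(\tilde a/\tilde b)$. If it is false, $w$ deletes $\mu$ from $Q$. If it is true, $w$ deletes $\nu$. Let $\rho$ be the profile of $w$ under the final labelling. By (N1), in the first case $(\lfloor a\rfloor,Y)\notin\rho$, and in the second $(\lceil a\rceil,Y)\in\rho$. By (3), the deleted profile is never $\rho$.

Each test deletes a profile, and the empty set has no conflict. So every run reaches length $\theta_{i+1}$ within the phase. If $\rho$ is binding, then it belongs to $Q_{m-1}$, and coherence at $w$ follows from Lemma 5 and (†).

There are finitely many possible stored values, independently of the model. The sets $\tilde a,\tilde b$ are Boolean combinations of the $u_t$ and the formulae defining the stored values. Thus each round increases the depth of these formulae by at most one. ∎

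**Theorem 2.** *Unifiability in $\mathsf{bMDL}_1$ is decidable.*

*Proof.* Assume that $\pi$ has a unifier $\sigma$ as above. For $j=0,1,\dots$ we construct ground formulae which define, in every frame, an upward closed set $W_j$ and a labelling of it such that:

1. the labelling is coherent at each $w\in W_j$, and the labels in $R[w]$ form a member of $\mathcal S$;
2. every state outside $W_j$ sees at least $j$ different labels in $W_j$.

Start with $W_0=\emptyset$. Given $W_j$ and $w\notin W_j$, let $s(w)$ be the set of labels in $R[w]\cap W_j$. It belongs to $\mathcal S$ by closure under unions. Call $w$ *active* if $|s(w)|=j$. By condition 2, every state outside $W_j$ seen by an active $w$ is active and has the same set $s=s(w)$.

If $j>0$, label the active states by Lemma 6, applied within $R[w]$ to this $s$, with $u_t$ replaced by "in $W_j$ and labelled $t$". Call an active state *bad* if coherence fails there. If $j=0$, call all states bad. In either case every maximal bad state has an escaping profile.

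For a bad state $w$, let $\mu_w$ be the image of $\eta(w)$ under the map which sends all bad states in $R[w]$ to $*$ and the others to their labels. Call $w$ *critical* if every $v\in R[w]$ which sees a bad state is itself bad and has $\mu_v=\mu_w$.

A maximal bad state $v$ is critical, and $\mu_v$ is its profile. Every critical state $w$ sees such a $v$, so $\mu_w$ is escaping. Fix for each escaping profile a type witnessing this, and give each critical $w$ the type fixed for $\mu_w$ as its new label.

Let $W_{j+1}$ consist of $W_j$, the active states which see no bad state, and the critical states. A state seen by a critical $w$ either sees no bad state, or is critical with the same $\mu_w$. So $W_{j+1}$ is upward closed, and (†) gives coherence at the critical states. Coherence at its other states is unaffected. The labels seen from a newly added state form $s$ or, for a critical state labelled $t$, the set $s\cup\{t\}\in\mathcal S$. This proves condition 1.

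A state outside $W_{j+1}$ either was not active, and so already saw more than $j$ labels, or sees a maximal bad state, whose new label lies outside $s$. This proves condition 2.

All the sets used are defined by ground formulae, uniformly over frames. Each step increases their depth by at most a constant plus the largest bound in Lemma 6 for sets of types over $\Phi$.

For $j>2^{|\Phi|}$, condition 2 makes $W_j$ the whole frame. The labelling is then coherent everywhere, and every label contains $\pi$. Substituting for each variable the formula "the label contains this variable" therefore gives a ground unifier. Its depth is bounded by a computable function of $|\Phi|$, independently of $\sigma$.

To decide unifiability, list the ground substitutions within this bound, up to equivalence, and test each by Lemma 4. ∎

## 5 Applications to metarules and the Śyena

A *basis* of admissible rules is a set of admissible rules from which, together with the logic, all the others can be derived.

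**Corollary 1.** *It is undecidable whether adding a given rule to $\mathsf{bMDL}$ preserves consistency. The admissible rules of $\mathsf{bMDL}$ are not recursively enumerable, and have no recursively enumerable basis.*

*Proof.* Adding $\pi/\bot$ preserves consistency iff $\pi$ is not unifiable, so the first claim follows from Theorem 1. As $\mathsf{bMDL}$ is decidable, its inadmissible rules are recursively enumerable. By Theorem 1 the admissible ones therefore are not. A recursively enumerable basis would enumerate them. ∎

One might hope to recover decidable unification by adopting $\mathsf{bMDL}_1$. This loses the example which motivated the logic. In [4] the Śyena prescriptions are formalised as
$$\mathcal V=\{\mathtt{hrm\_en}\to\mathtt{hrm},\ \ \mathtt{sy}\to\mathtt{hrm\_en},\ \ \mathcal O(\neg\mathtt{hrm}/\top),\ \ \mathcal O(\mathtt{sy}/\mathtt{des\_hrm\_en})\}.$$
A logic has *outer consistency* with respect to $\mathcal V$ if $\bot$ is not derivable in it from these global assumptions.

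**Corollary 2.** *For $k\ge1$, the logic $\mathsf{bMDL}_k$ has outer consistency with respect to $\mathcal V$ iff its unification problem is undecidable.*

*Proof.* By Theorems 1 and 2 it suffices to show that outer consistency holds iff $k\ge2$.

If a state sees only itself, then by (N2) everything obligatory there is true there. Under $\mathcal V$ it would satisfy $\neg\mathtt{hrm}$ and $\mathtt{sy}$, and hence also $\mathtt{hrm}$. In a finite partial order every state sees such a state, so $\neg\Box\bigwedge\mathcal V\in\mathsf{bMDL}_1$.

For $k\ge2$ take a single cluster $\{u,v\}$, with all variables false at $u$ and true at $v$. Give both states the system ${\uparrow}\{(\{u\},\{u,v\}),(\{v\},\{v\})\}$. Then $\mathcal V$ holds at both states. ∎

## 6 Conclusions and Future Work

The decidability of $\mathsf{bMDL}$ does not extend to unification or to admissible rules. Among the logics $\mathsf{bMDL}_k$, unifiability is decidable exactly for $k=1$. The lower bound uses the feature which also makes the Śyena prescriptions consistent: obligations under inequivalent conditions do not constrain one another.

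Three questions are not settled here: (i) whether admissibility in $\mathsf{bMDL}_1$ is decidable; (ii) the complexity of unifiability in that logic; and (iii) what happens in extensions which are not valid in all thin frames, such as those with the axiom $\mathcal O(\top/\psi)$ or with $\mathsf{S5}$ as the alethic base.

## References

1. Baader, F., Schulz, K.U.: Unification in the union of disjoint equational theories: combining decision procedures. J. Symbolic Computation 21 (1996)
2. Boone, W.W.: The word problem. Annals of Mathematics 70 (1959)
3. Chagrov, A.V.: A decidable modal logic with the undecidable admissibility problem for inference rules. Algebra and Logic 31 (1992)
4. Ciabattoni, A., Freschi, E., Genco, F.A., Lellmann, B.: Mīmāṃsā deontic logic: proof theory and applications. In: TABLEAUX 2015, LNCS 9323. arXiv:1705.03211
5. Gafni, E., Koutsoupias, E.: Three-processor tasks are undecidable. SIAM J. Computing 28 (1999)
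6. Ghilardi, S.: Best solving modal equations. Annals of Pure and Applied Logic 102 (2000)
7. Herlihy, M., Rajsbaum, S.: The decidability of distributed decision tasks. In: STOC 1997
8. Jeřábek, E.: Rules with parameters in modal logic II. arXiv:1905.13157
9. Pawlowski, P.: Unification for modal logic K is undecidable. A short note. arXiv:2612.01898 (2026)
10. Rybakov, V.V.: Admissibility of Logical Inference Rules. Elsevier (1997)
11. Wolter, F., Zakharyaschev, M.: Undecidability of the unification and admissibility problems for modal and description logics. ACM Trans. Computational Logic 9 (2008). arXiv:cs/0609052
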